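# Exact Wilcoxon confidence bounds with bounded deficiency in multiple regression

Claude

*Autonomous unpublished manuscript*

**Abstract** When nuisance slopes are present, the confidence bound for one slope obtained by inverting the aligned Wilcoxon statistic is distribution-free only in the limit. We replace its normal critical value by the largest permutation quantile over a confidence set for the slopes. The new bound is valid for every sample size and all exchangeable errors. Suppose further that the number of regressors is fixed, the leverages are $O(1/n)$, and the errors are i.i.d. with finite Fisher information. We prove that the bound then covers every parameter value with the same probability, up to $O(n^{-9/8+\varepsilon})$, as the bound calibrated with the true error distribution. Finite-sample validity therefore costs no observations in the sense of Hodges and Lehmann. Under logistic errors, the deficiency relative to the Neyman–Pearson test that knows all nuisance parameters is bounded, and we compute it.

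**Keywords** Rank statistics · Second-order linearity · Permutation tests · Nuisance parameters · Deficiency

## 1 Introduction

Our setting is the linear model

$$Y_i=\beta_0+\beta^\top x_i+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

with known vectors $x_i\in\mathbb R^p$. We want confidence bounds for the slope $\beta_1$ when the other coefficients and the error distribution are unknown.

For $p=1$, inverting the Wilcoxon test gives bounds that are valid for all $n$ and all continuous error distributions. Hodges and Lehmann (1970) proposed to measure the price of such protection by the *deficiency*, the number of extra observations needed to match a competing procedure. This requires power functions up to $o(1/n)$. The necessary expansions were obtained by Albers, Bickel and van Zwet (1976), Bickel and van Zwet (1978) and Does (1982). They show, for instance, that under logistic errors the Wilcoxon test is only a bounded number of observations behind the best parametric test.

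For $p>1$ one ranks the residuals after estimating the nuisance slopes (Sen and Puri 1977; Adichie 1978). These aligned ranks are distribution-free only asymptotically. Omelka (2007), extending Jurečková (1973), found the second-order term through which the nuisance slopes enter the Wilcoxon statistic. He used it to study the length of the resulting interval for $\beta_1$, and his simulations show coverage below the nominal level.

Validity for finite $n$ can be restored by taking the worst case over a confidence set for the nuisance parameter (Dufour 1990, 2006; Berger and Boos 1994). Applied directly to the Wilcoxon statistic, this preserves first-order efficiency. But the statistic moves over the confidence set by Omelka's second-order term, and the interval typically grows by a fraction of order $\sqrt{\log n/n}$ (Section 5.3). That amounts to about $\sqrt{n\log n}$ observations. Other finite-sample tests enlarge the design by permuted copies of itself (Lei and Bickel 2021; Guan 2024; Wen, Wang and Wang 2025; Hilbert, MacEachern and Zhang 2025; Li, Zhou and Zhang 2026). Permuting residuals (Freedman and Lane 1983; DiCiccio and Romano 2017) is justified only in the limit. To our knowledge, no test that is valid in finite samples with general nuisance regressors has been shown to have bounded deficiency.

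We show that the classical picture holds in multiple regression, for fixed $p$, leverages $O(1/n)$ and errors with finite Fisher information. We keep Omelka's statistic, which does not depend on the nuisance slopes, and take the worst case only of its permutation quantile. This use of a confidence set is the device of Berger and Boos. The new fact is that the quantile varies by $o(1/n)$ over the set. Exactness then costs nothing to the order that determines deficiencies. Under logistic errors the total loss against the Neyman–Pearson test is an explicit bounded number of observations.

Section 2 gives the construction and the theorems. Section 3 proves second-order linearity with a rate, and Section 4 uses it to analyse the permutation distribution. Section 5 applies this to the confidence bound and its deficiency, and discusses computation.

## 2 Notations, assumptions, theorems

### 2.1 Notations

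Let $X$ be the matrix with rows $x_i^\top$, whose columns we take to be centred. Let $c$ be its first column, so that $c_i=x_{i1}$. Write $|\cdot|$ for the Euclidean norm, $\Pi t=(0,t_2,\dots,t_p)^\top$ and $\operatorname{sg}(u)=\frac12\operatorname{sign}u$. Fix $\alpha\in(0,\frac12)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\phi=\Phi'$.

For $y\in\mathbb R^n$ with midranks $R_i(y)$, define

$$S(y)=n^{-3/2}\sum_i x_iR_i(y)=n^{-3/2}\sum_{i,j}x_i\operatorname{sg}(y_i-y_j).$$

The Wilcoxon estimator $\hat\beta(y)$ is the lexicographically smallest minimizer of the convex function $b\mapsto\sum_{i<j}|y_i-y_j-(x_i-x_j)^\top b|$ (Jaeckel 1972). This function has $-2n^{3/2}S(y-Xb)$ as a subgradient, and $\hat\beta(y+Xb)=\hat\beta(y)+b$. The aligned statistic is

$$T(y)=S_1\big(y-X\Pi\hat\beta(y)\big).$$

The function $\theta\mapsto T(Y-\theta c)$ is nonincreasing and equals $T(e)$ at $\theta=\beta_1$. A critical value $q$ gives the lower confidence bound

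$$\theta(q)=\sup\{\theta:\ T(Y-\theta c)>q\}.$$

The choice $q=z_\alpha/\sqrt{12}$ gives the lower endpoint of the interval (5.5) of Omelka (2007), at level $1-2\alpha$.

Let $\pi$ be a uniform random permutation and $v_\pi=(v_{\pi(1)},\dots,v_{\pi(n)})$. Put

$$G_v(z)=P_\pi\{T(v_\pi)\le z\},\qquad q_\alpha(v)=\min\{z:G_v(z)\ge1-\alpha\}.$$

With $K=\max_i|x_i|$, $\lambda_n=K\sqrt{2\log(2pn^2/\alpha)}$ and $\alpha'=\alpha(1-n^{-2})$, define

$$\mathcal C=\{\hat\beta(Y)\}\cup\Big\{b:\max_j|S_j(Y-Xb)|\le\lambda_n\Big\},\qquad \hat q=\max_{b\in\mathcal C}q_{\alpha'}(Y-Xb).\tag{2.1}$$

Our bound is $\hat\theta=\theta(\hat q)$. An upper bound is obtained by applying the construction to $-Y$.

For i.i.d. errors with cdf $F$, the benchmark is $\theta_F=\theta(q_F)$, where $q_F$ is the true $(1-\alpha)$-quantile of $T(e)$. It can be computed only if $F$ is known.

### 2.2 Assumptions

**(X.1)** $\sum_ix_i=0$ and $n^{-1}\sum_ix_ix_i^\top=I$.

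**(X.2)** $p$ is fixed and $K$ stays bounded as $n\to\infty$.

**(F)** The errors are i.i.d. with a fixed cdf $F$. Its density $f$ is absolutely continuous and $\mathcal I=\int f'^2/f<\infty$.

Condition (X.1) is a normalization. Any design of full rank can be brought to this form so that a given combination of the slopes becomes a multiple of $\beta_1$. Condition (X.2) then says that the leverages are $O(1/n)$.

### 2.3 Theorems

Put $U=F-\frac12$, $\gamma=\int f^2$, $\gamma_1=\int Uf^2$ and

$$\mu_n=-\frac{\gamma_1}{\gamma\,n^{3/2}}\sum_ic_i|\Pi x_i|^2 .$$

**Theorem 2.1** *Assume (X.1), (X.2) and (F). There are events $\Omega_n$, with $P(\Omega_n^c)$ tending to zero faster than any power of $n$, such that for every $\varepsilon>0$, uniformly in $e\in\Omega_n$, $|b|\le\log^2n$ and $z\in\mathbb R$,*

$$G_{e-Xb/\sqrt n}(z)=G_e(z)+O(n^{-9/8+\varepsilon}),\tag{2.2}$$

$$G_e(z)=\Phi\big(\sqrt{12}(z-\mu_n)\big)+O(n^{-1+\varepsilon}).\tag{2.3}$$

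**Theorem 2.2** *(i) Under (X.1), for every $n$ and every exchangeable distribution of $(e_1,\dots,e_n)$,*

$$P(\hat\theta\le\beta_1)\ge1-\alpha .$$

*(ii) If (X.2) and (F) also hold, then for every $\varepsilon>0$ we have $\hat\theta-\theta_F=O_p(n^{-3/2+\varepsilon})$ and*

$$P(\hat\theta\le\beta_1)=1-\alpha+O(n^{-9/8+\varepsilon}),\tag{2.4}$$

$$\sup_{\theta\in\mathbb R}\big|P(\hat\theta\le\theta)-P(\theta_F\le\theta)\big|=O(n^{-9/8+\varepsilon}).\tag{2.5}$$

*(iii) Part (ii) remains true if $\hat q$ is replaced by the plug-in value $q_\alpha(Y-X\hat\beta(Y))$.*

One observation changes the local power by an amount of order $1/n$. So (2.5) says that $\hat\theta$ has asymptotic deficiency zero relative to $\theta_F$, for every $F$ satisfying (F). We do not claim that the exponent $9/8$ is sharp.

**Theorem 2.3** *Assume (X.1), (X.2) and i.i.d. standard logistic errors. Fix $\tau>0$ and put $\eta=\tau/\sqrt3$. Let $\mathcal P_n^*$ be the power of the most powerful level $\alpha$ test of $\beta_1=0$ against $\beta_1=\tau/\sqrt n$ when $F$ and all other coefficients are known. Let $\mathcal P_n$ be the power of the test that rejects when $\hat\theta>0$. Then*

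$$\mathcal P_n^*-\mathcal P_n=\frac{\eta\,\phi(z_\alpha-\eta)}{2n}\,d_n+o(n^{-1}),$$

*where*

$$d_n=\frac15\Big\{4+z_\alpha^2+z_\alpha\eta+\frac{\eta^2}{4n}\sum_ic_i^4+\frac1n\sum_ic_i^2|\Pi x_i|^2\Big\}.\tag{2.6}$$

The limiting power is $\Phi(\eta-z_\alpha)$ with $\eta=\beta_1\sqrt{n/3}$. It increases by $\eta\phi(z_\alpha-\eta)/(2n)$ per observation, so $d_n$ is the deficiency. The last term in (2.6) is the entire price of the nuisance slopes. If $c_i=\pm1$, $\alpha=0.05$ and the limiting power is $0.8$, then $d_n\approx2.47+(p-1)/5$.

Theorem 2.1 also gives the accuracy of the uncalibrated procedure.

**Corollary 2.1** *Assume (X.1), (X.2) and (F), and let $z=z_\alpha/\sqrt{12}$. For every $\varepsilon>0$,*

$$P\{\theta(z)>\beta_1\}=\alpha+\sqrt{12}\,\mu_n\phi(z_\alpha)+O(n^{-1+\varepsilon}),$$

*and the two-sided interval $\{\theta:|T(Y-\theta c)|\le z\}$ has coverage $1-2\alpha+O(n^{-1+\varepsilon})$.*

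### 2.4 Preliminaries

A sequence is *negligible* if it tends to zero faster than any power of $n$. An event is *overwhelming* if its complement has negligible probability.

We write $\xi_n\prec a_n$, or $\xi_n=O_\prec(a_n)$, if $\{|\xi_n|\le n^\varepsilon a_n\}$ is overwhelming for every $\varepsilon>0$. By a diagonal argument, the factors $n^\varepsilon$ can be replaced by a single sequence $n^{o(1)}$. For nonrandom $\xi_n$ the notation means $\xi_n=O(n^\varepsilon a_n)$ for all $\varepsilon>0$. Such bounds pass to expectations when $\xi_n$ is bounded by a power of $n$.

Put

$$B=\{t:|t|\le\log^2n\},\qquad y[t]=y-\frac{Xt}{\sqrt n},\qquad w_{ij}(t)=\frac{(x_i-x_j)^\top t}{\sqrt n},$$

$$w_n=\frac{2K\log^2n}{\sqrt n},\qquad u_k=\frac{k-(n+1)/2}{n},\qquad f_k=f\Big(F^{-1}\Big(\frac k{n+1}\Big)\Big).$$

Under (F), $f$ is bounded and $f'\in L^2$. The Cauchy–Schwarz inequality gives $|f(a)-f(a')|^2\le\mathcal I\,|F(a)-F(a')|$. Hence $|f_k-f_l|=O((|k-l|/n)^{1/2})$. Also, uniformly in $a$ and in $w,w'=O(w_n)$,

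$$F(a+w)-F(a+w')=(w-w')\{f(a)+O_\prec(n^{-1/4})\}.\tag{2.7}$$

We use three known facts.

**(P1)** If $|a_i|\le a$ and the $b_k$ lie in an interval of length $r$, then

$$P_\pi\Big\{\Big|\sum_i a_i(b_{\pi(i)}-\bar b)\Big|>x\Big\}\le2\exp\Big(-\frac{x^2}{2na^2r^2}\Big).$$

This is the Azuma–Hoeffding inequality, applied by exposing $\pi$ one value at a time.

**(P2)** Let $g_{ij}(e_i,e_j)$ be uniformly bounded kernels. Suppose they are canonical, that is, they have conditional mean zero given either argument, and that their conditional second moments given either argument are at most $\rho$. Then $\sum_{i\ne j}g_{ij}\prec1+n\sqrt\rho$, and $n^{-1}\sum_{i\neq j}g_{ij}$ has bounded moments of every order. The corresponding sum of bounded canonical kernels of three arguments is $\prec n^{3/2}$. See Giné, Latała and Zinn (2000), together with the decoupling theorem of de la Peña and Montgomery-Smith (1995).

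**(P3)** If $\sum a_i=0$, $\sum a_i^2=n$ and the $a_i$ are uniformly bounded, the cdf of $n^{-1/2}\sum a_iu_{\pi(i)}$ is uniformly within $O(n^{-1}\log^2n)$ of $\Phi(\sqrt{12}\,\cdot)$. This is Theorem 2.12(a) of Schneller (1989). Its skewness term vanishes because $\sum u_k^3=0$.

Conditions (X.1), (X.2) and (F) are in force from now on, except in the proof of Theorem 2.2(i).

## 3 Second-order linearity with a rate

### 3.1 The rank process

Part (iii) of the next proposition is a quantitative form of Corollary 2.1 of Omelka (2007). It also controls small increments and allows a second, permuted copy of the design.

**Proposition 3.1** *Let $z_1,\dots,z_n$ be a rearrangement of $x_1,\dots,x_n$. Put $y_i=e_i-z_i^\top b/\sqrt n$ and*

$$\Gamma=\gamma I+\frac1n\sum_i(x_ix_i^\top+I)(f(e_i)-\gamma).$$

*The following hold simultaneously for all $b,t,t'\in B$, $|w|\le w_n$ and $k\le n$. The bounds on the exceptional probabilities do not depend on the rearrangement.*

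*(i) Every interval of length $1/n$ contains $\prec1$ coordinates of $y[t]$. The number of pairs $i\ne j$ with $|y_i[t]-y_j[t]-w|\le n^{-2}$ is $\prec1$.*

*(ii) For the weights $g_j=1$ and for the weights $g_j=c_j$,*

$$\frac1n\sum_jg_j\{\operatorname{sg}(y_k-w-y_j[t])-\operatorname{sg}(y_k-y_j)\}=-\frac{f(y_k)}n\sum_jg_j\Big(w-\frac{x_j^\top t}{\sqrt n}\Big)+O_\prec(n^{-3/4}).$$

*(iii) $S(y[t])-S(y[t'])=-\Gamma(t-t')+O_\prec\big(n^{-3/4}(|t-t'|+n^{-3/4})^{1/2}\big)$.*

*Proof* We first fix the parameters.

Given $e_k$, the number of $j$ with $|y_j[t]-y_k[t]|\le2/n$ is a sum of independent indicators with bounded mean, so it is $\prec1$. For the number of pairs in (i), with $2n^{-2}$ in place of $n^{-2}$, use the Hoeffding decomposition. The mean and the linear part are $O(1)$, and the canonical part is $\prec1$ by (P2).

In (ii), given $e_k$, the summands are independent and bounded, with variances $\prec n^{-1/2}$. Their means are given by (2.7), and Bernstein's inequality gives the claim.

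In (iii), put $d=|t-t'|$ and $w'=w_{ij}(t-t')$. The term $(i,j)$ is $n^{-3/2}x_i$ times a kernel $\operatorname{sg}(e_i-e_j-a)-\operatorname{sg}(e_i-e_j-a')$, where $a,a'=O(w_n)$ and $a-a'=w'$. We treat the three parts of its Hoeffding decomposition.

- The density of $e_1-e_2$ at $u$ is $\gamma-\frac12\|f(\cdot+u)-f\|_2^2=\gamma+O(u^2)$. So the means contribute $-\gamma(t-t')+O_\prec(d/n)$.
- By (2.7), the conditional means given $e_i$ and given $e_j$ are $-w'\{f(e_i)+O_\prec(n^{-1/4})\}$ and $-w'\{f(e_j)+O_\prec(n^{-1/4})\}$. After centring, the leading terms sum to $-(\Gamma-\gamma I)(t-t')$ by (X.1). The centred remainders contribute $\prec dn^{-3/4}$ by Hoeffding's inequality.
- By (P2) with $\rho=O(d/\sqrt n)$, the canonical part is $\prec n^{-3/2}+n^{-3/4}d^{1/2}$.

A union bound extends these estimates to a net of mesh $n^{-3}$ in the parameters. This gives (i) for all parameter values. By (i), moving to the nearest point of the net changes only $\prec1$ of the signs in (ii) and (iii). ∎

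### 3.2 Close pairs of residuals

For $b\in B$ let $v=v(b)$ be the increasing rearrangement of $e-Xb/\sqrt n$, and let $v^0=v(0)$. Then $\max_k|v_k-v_k^0|\le w_n$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives, uniformly in $b$ and $k$,

$$F(v_k)-\frac kn\prec n^{-1/2},\qquad f(v_k)-f_k\prec n^{-1/4}.\tag{3.1}$$

Write $\operatorname{ave}$ for the average over $k\ne l$, and define

$$h_v(k,l,w)=\operatorname{sg}(v_k-v_l-w)-\operatorname{sg}(k-l),\qquad H_v^r(w)=\operatorname{ave}\,u_k^r\,h_v(k,l,w),\quad r=0,1.$$

Note that $h_v(l,k,-w)=-h_v(k,l,w)$. Consequently $H_v^0$ is odd and $\operatorname{ave}\,u_lh_v(k,l,w)=-H_v^1(-w)$.

**Lemma 3.1** *Put $\gamma_0=\gamma$. Uniformly in $b\in B$ and $|w|\le w_n$,*

$$\operatorname{ave}|h_v|\prec n^{-1/2},\qquad \operatorname{ave}|h_v-h_{v^0}|\prec n^{-3/4},\tag{3.2}$$

$$H_v^r(w)+\gamma_rw\prec n^{-1},\qquad H_v^r(w)-H_{v^0}^r(w)\prec n^{-5/4}.\tag{3.3}$$

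*Proof* The kernel $h_v$ vanishes unless $|v_k-v_l|\le|w|$. So the first bound follows from Proposition 3.1(i).

By Proposition 3.1(ii) and (3.1), we have $n^{-1}\sum_lh_v(k,l,w)=-wf_k+O_\prec(n^{-3/4})$, and the same holds for $v^0$. The sequences $l\mapsto\operatorname{sg}(v_k-v_l-w)$ and $l\mapsto\operatorname{sg}(v^0_k-v^0_l-w)$ are nonincreasing and have $\prec1$ zeros. Away from these zeros their difference does not change sign. This proves the second bound in (3.2).

For (3.3) take $r=1$. Fix $b$ and $w$, and put $d_i=x_i^\top b/\sqrt n$ and $y_i=e_i-d_i$. Up to $O_\prec(n^{-3/2})$, $H^1_v(w)$ is the average over distinct $i,j,m$ of

$$\{\operatorname{sg}(y_i-y_j-w)-\operatorname{sg}(y_i-y_j)\}\operatorname{sg}(y_i-y_m).$$

In its Hoeffding decomposition, the parts of order two and three are $\prec n^{-5/4}$ and $\prec n^{-3/2}$ by (P2).

Up to $O_\prec(n^{-3/4})$, the conditional means given $e_i$, $e_j$ and $e_m$ are

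$$-w(Uf)(e_i),\qquad -w(Uf)(e_j),\qquad -w\int f^2(a)\operatorname{sg}(a-e_m)\,da .$$

So the linear part is $w$ times a centred sample mean that does not involve $b$, plus $O_\prec(n^{-5/4})$.

The mean of the kernel is

$$-\int_0^wJ(d_j-d_i-u,\;d_m-d_i)\,du,\qquad\text{where } J(s,s')=\int f(a+s)U(a+s')f(a)\,da.$$

Since $f$ is bounded and $f'\in L^2$, the function $J$ has bounded second derivatives. The terms linear in the $d_i$ average to zero. Thus the mean part is $-\gamma_1w+\frac12w^2\partial_sJ(0,0)+O_\prec(n^{-3/2})$, whose leading terms are also free of $b$.

This proves (3.3) for fixed $(b,w)$. Uniformity follows from a net and Proposition 3.1(i), as before. For $r=0$, replace $\operatorname{sg}(y_i-y_m)$ and $U$ by $1$. ∎

### 3.3 Conditioning on the errors

We now hold $e$ fixed and permute. Define

$$L=\frac1{\sqrt n}\sum_ix_iu_{\pi(i)},\qquad W=\frac1{\sqrt n}\sum_i(x_ix_i^\top-I)f_{\pi(i)},$$

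$$A_v(t)=n^{-3/2}\sum_{i\ne j}x_i\,h_v\big(\pi(i),\pi(j),w_{ij}(t)\big),\qquad \hat\gamma=\gamma+\frac2n\sum_i(f(e_i)-\gamma).$$

Then $S(v_\pi[t])=L+A_v(t)$ exactly. The statistics $L$ and $W$ do not depend on $v$. By (P1), $W\prec1$ and the event $|L|\le\log n$ is overwhelming.

**Lemma 3.2** *There are overwhelming events $\Omega_n$ such that the following hold uniformly in $e\in\Omega_n$ and $b\in B$, with probabilities referring to $\pi$ alone.*

*(i) $\hat\gamma-\gamma\prec n^{-1/2}$, and (3.1)–(3.3) hold.*

*(ii) Simultaneously for all $t,t'\in B$, the vector $v_\pi[t]$ has $\prec1$ tied pairs, $A_v(0)\prec n^{-3/2}$, and*

$$A_v(t)-A_v(t')=-(\hat\gamma I+n^{-1/2}W)(t-t')+O_\prec\big(n^{-3/4}(|t-t'|+n^{-3/4})^{1/2}\big).\tag{3.4}$$

*(iii) Simultaneously for all $t\in B$ and all $k,l$, exchanging the values $k$ and $l$ of $\pi$ changes the first coordinate $A_{v,1}(t)$ by $O_\prec(n^{-1}|f_k-f_l|+n^{-5/4})$.*

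*Proof* Let $\pi'$ be a uniform permutation independent of $e$. Given $\pi'$, the vector $(e-Xb/\sqrt n)_{\pi'}$ has the form considered in Proposition 3.1, with errors $e_{\pi'(i)}$ and $z_i=x_{\pi'(i)}$. So the bounds of that proposition, written with a single factor $n^{o(1)}$, fail with some negligible probability $\nu_n$.

By Markov's inequality, outside an event of probability $\sqrt{\nu_n}$ their conditional failure probability given $e$ is at most $\sqrt{\nu_n}$. Let $\Omega_n$ be the complement of this event, intersected with an overwhelming event on which (i) holds. For given $e$ and $b$ we may write $(e-Xb/\sqrt n)_{\pi'}=v_\pi$ with $\pi$ uniform.

The matrix $\Gamma$ now equals $\hat\gamma I+n^{-1}\sum_i(x_ix_i^\top-I)f(e_{\pi'(i)})$. The difference $f(e_{\pi'(i)})-f_{\pi(i)}$ is a function of $\pi(i)$, and it is $\prec n^{-1/4}$ by (3.1). So (P1) gives $\Gamma=\hat\gamma I+n^{-1/2}W+O_\prec(n^{-3/4})$. Part (ii) now follows from Proposition 3.1(i) and (iii).

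By antisymmetry, $A_{v,1}(t)=n^{-3/2}\sum_{i<j}(c_i-c_j)h_v(\pi(i),\pi(j),w_{ij}(t))$. Proposition 3.1(ii) with $w=x_i^\top t/\sqrt n$ gives, for all $i$ and $k$,

$$n^{-3/2}\sum_j(c_i-c_j)h_v\big(k,\pi(j),w_{ij}(t)\big)=-n^{-1}f_k\,(c_ix_i^\top t+t_1)+O_\prec(n^{-5/4}).$$

Up to $O(n^{-3/2})$, an exchange replaces $k$ by $l$ in one such sum and $l$ by $k$ in another. This proves (iii). ∎

## 4 Stability of the permutation distribution

Throughout this section $e\in\Omega_n$ and $b\in B$ are fixed, and all bounds are uniform in them.

We compare the laws of $T(v_\pi)$ and $T(v^0_\pi)$ using the same $\pi$. The leading terms then coincide, and the remainders differ by $O_\prec(n^{-3/4})$. The task is to show that this difference has a much smaller effect on the distribution.

### 4.1 A smoothed statistic

Let $\zeta$ be a standard normal vector independent of $\pi$. Let $a_v(t)=A_{v,1}(t)$ if $t\in B$ and $t_1=0$, and $a_v(t)=0$ otherwise. Put

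$$Z=L-\frac{\Pi WL}{\gamma\sqrt n},\qquad \tilde Z=Z+n^{-9/8}\zeta,\qquad T_v^*=\tilde Z_1+a_v(\Pi\tilde Z/\hat\gamma).$$

**Lemma 4.1** *We have $T(v_\pi)-T_v^*\prec n^{-9/8}$, and*

$$\sup_t|a_v(t)|\prec n^{-1/2},\qquad \sup_t|a_v(t)-a_{v^0}(t)|\prec n^{-3/4}.\tag{4.1}$$

*Proof* The bounds (4.1) follow from (3.4) with $t'=0$, because $\hat\gamma$ and $W$ are the same for $v$ and $v^0$.

By (3.4), with overwhelming probability $t^\top S(v_\pi[t])<0$ on the boundary of $B$. Convexity then places $\hat t=\sqrt n\hat\beta(v_\pi)$ in $B$. Zero is a subgradient at $\hat t$ and there are $\prec1$ ties, so $S(v_\pi[\hat t])\prec n^{-3/2}$. Hence

$$\hat t=(\hat\gamma I+n^{-1/2}W)^{-1}L+O_\prec(n^{-3/4}),\qquad \Pi\hat t-\Pi\tilde Z/\hat\gamma\prec n^{-3/4}.$$

Finally, $T(v_\pi)=L_1+A_{v,1}(\Pi\hat t)$. Apply (3.4) to the points $\Pi\hat t$ and $\Pi\tilde Z/\hat\gamma$. Both have first coordinate zero, so $\hat\gamma I$ does not contribute. ∎

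### 4.2 High frequencies

The next lemma takes the place of a Cramér condition. Isolating a few independent factors and expanding the rest is the method of van Zwet (1982) and Bickel, Götze and van Zwet (1986).

**Lemma 4.2** *Fix $0<\delta<1/100$. The quantity*

$$E\big[\exp\{\mathrm i\,\omega^\top Z+\mathrm i\,s\,a_v(t)\}\mid\mathcal E\big]$$

*is negligible, uniformly in $n^\delta\le|\omega|\le n^{9/8+\delta}$, $|s|\le|\omega|$, $t\in\mathbb R^p$, and nonempty events $\mathcal E$ that prescribe at most two values of $\pi$.*

*Proof* Put $Q(\pi)=\omega^\top(Z-L)+s\,a_v(t)$ and

$$k_0=\min\Big\{\Big\lfloor\frac n4\Big\rfloor,\Big\lfloor\frac{n^{3/2}}{K|\omega|}\Big\rfloor\Big\},\qquad m=\begin{cases}k_0,&|\omega|<n^{0.47},\\ \lceil n^{0.1}\rceil,&|\omega|\ge n^{0.47}.\end{cases}$$

For large $n$ we have $m\le k_0$, so the pairs $\{r,r+k_0\}$, $r\le m$, are disjoint. Discard the at most two pairs that contain a value prescribed by $\mathcal E$.

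Let $\sigma_r$ be independent random signs. Let $\pi_\sigma$ arise from $\pi$ by exchanging the values $r$ and $r+k_0$ whenever $\sigma_r=-1$. Given $\mathcal E$, the permutation $\pi_\sigma$ has the same law as $\pi$. So does every intermediate permutation, when the pairs are processed in order. Since $P(\mathcal E)\ge n^{-2}$, overwhelming events stay overwhelming after conditioning.

*The linear part.* Given $\pi$, we have $\omega^\top L(\pi_\sigma)=\text{const}-\sum_r\sigma_r\vartheta_r$, where

$$\vartheta_r=\frac{k_0}{2n^{3/2}}\,\omega^\top\big(x_{\pi^{-1}(r)}-x_{\pi^{-1}(r+k_0)}\big),\qquad|\vartheta_r|\le1.$$

By (X.1), $E\vartheta_r^2\ge k_0^2|\omega|^2/(2n^3)$. Apply Azuma's inequality, exposing the $2m$ rows one at a time. With overwhelming probability,

$$\sum_r\vartheta_r^2\ge\frac{mk_0^2|\omega|^2}{8n^3}\ge\text{const}\cdot n^{2\delta}.\tag{4.2}$$

*The perturbation.* Put $\Delta=Q(\pi_\sigma)-Q(\pi)$. If $|\omega|<n^{0.47}$, then $Q\prec|\omega|n^{-1/2}\le n^{-0.03}$ by (4.1).

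Otherwise, use Lemma 3.2(iii) and the definition of $Z$. One exchange alters $Q$ by

$$O_\prec\Big(|\omega|\big\{n^{-1}(k_0/n)^{1/2}+n^{-5/4}\big\}\Big)=O_\prec\big(|\omega|^{1/2}n^{-3/4}+|\omega|n^{-5/4}\big)=O_\prec(n^{-1/8+\delta}),$$

and there are at most $\lceil n^{0.1}\rceil$ exchanges. In both cases $|\Delta|\le n^{-1/100}$ with overwhelming probability.

*Conclusion.* Expand $e^{\mathrm i\Delta}$ up to degree $M-1$. The remainder has expectation $O(n^{-M/100})$.

Each summand of $Q$ involves at most two values of the permutation. So, given $\pi$, the Taylor polynomial is a sum of polynomially many, polynomially bounded terms, each depending on at most $2M$ signs. Averaging such a term times $e^{-\mathrm i\sum\sigma_r\vartheta_r}$ over the remaining signs produces a product of cosines. This product is at most $\exp(M-\frac12\sum_r\sin^2\vartheta_r)$ in modulus, which is negligible under (4.2). Since $M$ is arbitrary, the lemma follows. ∎

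### 4.3 A local expansion

Let $g$ be the density of $N(0,I/12)$ and $g_1$ its first marginal. Let $\varrho$ be the density of $\tilde Z$, and let $\varrho_{ijkl}$ be its conditional density given $\pi(i)=k$ and $\pi(j)=l$. None of these depends on $v$.

**Lemma 4.3** *Uniformly on $\mathbb R^p$ and in $i\ne j$, $k\ne l$,*

$$\varrho=g+O_\prec(n^{-1/2}),\qquad \varrho_{ijkl}=\varrho-n^{-1/2}(u_kx_i+u_lx_j)^\top\nabla g+O_\prec(n^{-1}).$$

*Proof* We use Fourier inversion. By Lemma 4.2 with $s=0$ and the Gaussian factor coming from $\zeta$, the frequencies $|\omega|>n^\delta$ contribute negligibly. As $\delta$ is arbitrary, errors may carry fixed powers of $1+|\omega|$, and we suppress these factors.

By (P1), (P3) and $Z-L\prec n^{-1/2}$, the function $\chi(\omega)=Ee^{\mathrm i\omega^\top Z}$ equals $e^{-|\omega|^2/24}+O_\prec(n^{-1/2})$. This proves the first claim.

For the second we use the coupling of Bolthausen (1984). Two exchanges turn $\pi$ into a permutation $\pi'$ that has the conditional law given $\pi(i)=k$, $\pi(j)=l$. They change $Z$ by $O_\prec(n^{-1/2})$. In particular,

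$$\text{prescribing at most two values of $\pi$ changes $\chi$ by }O_\prec(n^{-1/2}).\tag{4.3}$$

Put $i'=\pi^{-1}(k)$ and $j'=\pi^{-1}(l)$. Outside an event of probability $O(1/n)$, the indices $i,j,i',j'$ are distinct and

$$Z(\pi')-Z(\pi)=n^{-1/2}\big\{(x_i-x_{i'})(u_k-u_{\pi(i)})+(x_j-x_{j'})(u_l-u_{\pi(j)})\big\}+O_\prec(n^{-1}).$$

Each of $x_{i'}$, $u_{\pi(i)}$ and $x_{i'}u_{\pi(i)}$ has mean $O(1/n)$. By (4.3), its product with $e^{\mathrm i\omega^\top Z}$ has mean $O_\prec(n^{-1/2})$. The same is true for $j$. The conditional characteristic function is therefore

$$\chi(\omega)+\mathrm i\,n^{-1/2}\omega^\top(u_kx_i+u_lx_j)\,e^{-|\omega|^2/24}+O_\prec(n^{-1}),$$

and inversion gives the result. ∎

### 4.4 Proof of Theorem 2.1

Let $\chi_v$ and $G_v^*$ be the characteristic function and the cdf of $T_v^*$.

*Large $s$.* Let $Z'=(Z_2,\dots,Z_p)$, and let $k_n$ be the density of $n^{-9/8}(\zeta_2,\dots,\zeta_p)$. Then

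$$\chi_v(s)=e^{-n^{-9/4}s^2/2}\int E\Big[k_n(z'-Z')\exp\big\{\mathrm isZ_1+\mathrm is\,a_v\big((0,z')/\hat\gamma\big)\big\}\Big]dz'.$$

Since $|Z|=O(\sqrt n)$ always, the integral may be restricted to $|z'|\le n$ at negligible cost. Write $k_n$ as a Fourier integral in a variable $\omega'$. Apply Lemma 4.2 with $\omega=(s,\omega')$ when $|\omega|\le n^{9/8+\delta}$, and use the Gaussian factors otherwise. It follows that $\int_{|s|>n^\delta}|\chi_v(s)|\,ds$ is negligible. The same holds for the characteristic function of $\tilde Z_1$.

*Small $s$.* Put $J_v(s)=E[a_v(\Pi\tilde Z/\hat\gamma)e^{\mathrm is\tilde Z_1}]$. We claim that, uniformly in $s$,

$$J_v(s)=\mu_ne^{-s^2/24}+O_\prec(n^{-1}),\qquad J_v(s)-J_{v^0}(s)\prec n^{-5/4}.\tag{4.4}$$

Write $t=\Pi z/\hat\gamma$. In each term of $a_v$, condition on $\pi(i)$ and $\pi(j)$. Up to a negligible error,

$$J_v(s)=\int e^{\mathrm isz_1}\,n^{-3/2}\sum_{i\ne j}c_i\operatorname{ave}\big[h_v(k,l,w_{ij}(t))\,\varrho_{ijkl}(z)\big]\,dz .$$

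The integral is over $\{|z_1|\le\log^2n,\ t\in B\}$. This region has volume $\prec1$ and is symmetric under $t\mapsto-t$. We insert the three terms of the expansion of $\varrho_{ijkl}$.

The first term gives $\int e^{\mathrm isz_1}m_v(t)\varrho(z)\,dz$, where $m_v(t)=n^{-3/2}\sum_{i\ne j}c_iH_v^0(w_{ij}(t))$. By (3.3), (X.1) and $t_1=0$, we have $m_v\prec n^{-1/2}$ and $m_v-m_{v^0}\prec n^{-3/4}$. Now $m_v$ is odd in $t$ while $g$ is even, so $\varrho$ may be replaced by $\varrho-g\prec n^{-1/2}$. This is the cancellation behind the theorem. The first term is thus $\prec n^{-1}$, and it changes by $\prec n^{-5/4}$ when $v$ is replaced by $v^0$.

The second term gives

$$-\int e^{\mathrm isz_1}\,n^{-2}\sum_{i\ne j}c_i\big\{H_v^1(w_{ij}(t))x_i-H_v^1(-w_{ij}(t))x_j\big\}^\top\nabla g(z)\,dz.$$

By (3.3) it also changes by $\prec n^{-5/4}$. Up to $O_\prec(n^{-1})$ it equals

$$\gamma_1n^{-3/2}\sum_ic_i\int e^{\mathrm isz_1}(x_i^\top t)\,\big(x_i^\top\nabla g(z)\big)\,dz .$$

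Since $\nabla g(z)=-12zg(z)$, this is $\mu_ne^{-s^2/24}+O_\prec(n^{-1})$.

The remainder in Lemma 4.3 is $O_\prec(n^{-1})$ and does not depend on $v$. By (3.2) it contributes $\prec n^{1/2}n^{-1/2}n^{-1}=n^{-1}$, and this contribution changes by $\prec n^{1/2}n^{-3/4}n^{-1}=n^{-5/4}$. This proves (4.4).

*Inversion.* Taylor's formula, (4.1) and (4.4) give

$$\chi_v(s)-\chi_{v^0}(s)\prec(|s|+s^2)\,n^{-5/4},\qquad \chi_v(s)-Ee^{\mathrm is(\tilde Z_1+\mu_n)}\prec(|s|+s^2)\,n^{-1}.$$

Integrate over $|s|\le n^\delta$, dividing by $|s|$ when distribution functions are compared, and recall that $\delta$ is arbitrary. Using (P3) for $\tilde Z_1=L_1+n^{-9/8}\zeta_1$, we obtain, uniformly in $z$,

$$G_v^*-G_{v^0}^*\prec n^{-5/4},\qquad G_v^*(z)-\Phi\big(\sqrt{12}(z-\mu_n)\big)\prec n^{-1},\qquad (G_v^*)'-g_1\prec n^{-1/2}.\tag{4.5}$$

In particular $T_v^*$ has a bounded density. Lemma 4.1 then gives

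$$\sup_z|G_v(z)-G_{v^0}^*(z)|\prec n^{-9/8}.\tag{4.6}$$

Since $G_v=G_{e-Xb/\sqrt n}$, this proves (2.2) and (2.3). ∎

## 5 Applications

### 5.1 The confidence bound

*Proof of Theorem 2.2(i).* Given its order statistics, an exchangeable vector is a uniform permutation of them. So (P1) gives

$$P(\beta\notin\mathcal C)\le2p\exp\{-\lambda_n^2/(2K^2)\}=\alpha n^{-2}.$$

If $\beta\in\mathcal C$ and $\hat\theta>\beta_1$, then $T(e)>\hat q\ge q_{\alpha'}(e)$. The event $T(e)>q_{\alpha'}(e)$ has probability at most $\alpha'$, and $\alpha'+\alpha n^{-2}=\alpha$. ∎

For the remaining parts, put $V(q)=\sqrt n(\theta(q)-\beta_1)$ and

$$N_j=\frac1{\sqrt n}\sum_ix_{ij}U(e_i),\qquad \psi=-\frac{f'}f,\qquad \ell=\frac1{\sqrt n}\sum_ic_i\psi(e_i).$$

Note that $E\ell^2=\mathcal I$.

Call a function of $e$ *invariant* if it is unchanged by the shifts $e\mapsto e+uc/\sqrt n$, and *equivariant* if they increase it by $u$. The value $\hat q$ is invariant, and $V(q)$ is equivariant whenever $q$ is invariant. An equivariant function has no finite atoms, because $e$ has a density. Hence $P\{V(q)>0\}=P\{T(e)>q\}$ for invariant $q$. Corollary 2.1 now follows by taking expectations in (2.3).

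Let $\hat t=\sqrt n\hat\beta(e)$. We have $T(e-uc/\sqrt n)=S_1(e[\Pi\hat t+(u,0,\dots,0)^\top])$. By (P2), $S_j(e)-N_j\prec n^{-1/2}$. So Proposition 3.1(iii) with $b=0$ gives, uniformly for bounded $q$,

$$V(q)=\frac{T(e)-q}{\Gamma_{11}}+O_\prec(n^{-3/4})=\frac{N_1-q}{\gamma}+O_\prec(n^{-1/2}).\tag{5.1}$$

The same proposition shows that the jumps of $u\mapsto T(e-uc/\sqrt n)$ near $V(q)$ are $\prec n^{-9/8}$. If $q-q'\prec n^{-1}$, then (5.1) gives $V(q)-V(q')\prec n^{-3/4}$. Applying the proposition to this increment yields

$$V(q)-V(q')=(q'-q)/\gamma+O_\prec(n^{-9/8}).\tag{5.2}$$

The next lemma converts small differences between bounds into differences between probabilities.

**Lemma 5.1** *Let $V$ be equivariant, with $V=(N_1-q)/\gamma+O_\prec(n^{-1/2})$ for a nonrandom $q$. Let $\xi$ be invariant, with $|\xi|\le1$ and $\xi\prec a_n$, where $a_n=n^{-1/2}$ or $a_n=n^{-1}$. Then for $r=0,1$, uniformly in $x$,*

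$$E\big[(V-x)^r(\mathbb I\{V+\xi>x\}-\mathbb I\{V>x\})\big]=\frac{(-1)^r}{r+1}E\big[\xi^{r+1}\ell\,\mathbb I\{N_1>q+\gamma x\}\big]+O_\prec(a_n^{r+1}n^{-1/4}).$$

*Proof* Put

$$\Psi=\int_{-\infty}^{V-x}s^r\big(\mathbb I\{s>-\xi\}-\mathbb I\{s>0\}\big)\,ds.$$

Along each line $e+uc/\sqrt n$, the derivative of $\Psi$ in $u$ is the variable whose mean stands on the left-hand side. The derivative of the joint density of $e$ is $-\ell$ times that density. Integration by parts along these lines shows that the left-hand side equals $E[\Psi\ell]$.

We have $\Psi=(-1)^r\xi^{r+1}\mathbb I\{V>x\}/(r+1)$ unless $|V-x|\le|\xi|$, and $|\Psi|\le|\xi|^{r+1}$ always. Apply the Berry–Esseen theorem to $N_1$. It shows that $P(|V-x|\le|\xi|)\prec n^{-1/2}$, and that the events $\{V>x\}$ and $\{N_1>q+\gamma x\}$ differ with probability $\prec n^{-1/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

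We apply the lemma with $\xi$ equal to the difference of two equivariant functions. We set $\xi=0$ on the event of negligible probability where this difference is undefined or exceeds one in modulus.

*Proof of Theorem 2.2(ii) and (iii).* The function $r\mapsto t^\top S(e[rt])$ is nonincreasing. By Proposition 3.1(iii), with overwhelming probability $t^\top S(e[t])/|t|<-\sqrt p\,\lambda_n$ on the boundary of $B$. Hence $\mathcal C\subset\beta+B/\sqrt n$ with overwhelming probability.

By (4.5), the density of $G^*_{v^0}$ is bounded, and it is bounded away from zero on compact sets. So (4.5) and (4.6) give

$$\hat q-q_\alpha(e)\prec n^{-9/8},\qquad q_\alpha(e)-\mu_n-z_\alpha/\sqrt{12}\prec n^{-1}.\tag{5.3}$$

Conditioning on the order statistics and using (4.6) again, we obtain (2.4).

The cdf of $T(e)$ is $EG_e$. Its jumps are $\prec n^{-9/8}$, so (2.4) holds for $\theta_F$ too. By (2.3), $q_F$ satisfies the second relation in (5.3). Therefore (5.2) gives

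$$V(\hat q)-V(q_F)=\xi_0+O_\prec(n^{-9/8}),\qquad\text{where }\xi_0=\frac{q_F-q_\alpha(e)}\gamma\prec n^{-1}.$$

This proves the claim about $\hat\theta-\theta_F$.

To prove (2.5), put $\Delta(x)=P\{V(\hat q)>x\}-P\{V(q_F)>x\}$ and $z=q_F+\gamma x$. Let $\pi$ be the rank vector of $e$, so that $\tilde Z_1-N_1\prec n^{-1/2}$. Apply Lemma 5.1 with $r=0$, and replace $N_1$ by $\tilde Z_1$ as in its proof. Uniformly in $x$,

$$\Delta(x)=E\big[\xi_0\,\ell\,\mathbb I\{\tilde Z_1>z\}\big]+O_\prec(n^{-9/8}).$$

The variable $\xi_0$ depends only on the order statistics $v^0$, which are independent of $\pi$. Integrate Lemma 4.3 over a cube of side $\log^2n$ and average over $l$. This gives

$$P\{\tilde Z_1>z\mid\pi(i)=k\}=P\{\tilde Z_1>z\}+n^{-1/2}c_iu_kg_1(z)+O_\prec(n^{-1}).$$

Since $\sum c_i=0$ and $\sum c_i^2=n$, it follows that

$$E\big[\ell\,\mathbb I\{\tilde Z_1>z\}\mid v^0\big]=g_1(z)\,\frac1n\sum_ku_k\psi(v_k^0)+O_\prec(n^{-1/2})\,\frac1n\sum_k|\psi(v_k^0)|.$$

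By (3.1), $\mathcal I<\infty$ and $E[(U\psi)(e_1)]=\gamma$, the $L^1$ distance between this variable and $\gamma g_1(z)$ is $\prec n^{-1/2}$. Hence

$$\Delta(x)=\gamma\,g_1(q_F+\gamma x)\,E\xi_0+O_\prec(n^{-9/8}).$$

We already know that $\Delta(0)\prec n^{-9/8}$. So $E\xi_0\prec n^{-9/8}$, and (2.5) follows.

The argument used only the invariance of $\hat q$ and the first relation in (5.3). The plug-in value has both properties, which proves (iii). ∎

### 5.2 Deficiency under logistic errors

The loss of power is quadratic in the difference between the two tests, as in Bickel, Chibisov and van Zwet (1981) and Bening (2000). Once the levels agree to $o(1/n)$, which is (2.4), a second-order expansion of each test is enough.

*Proof of Theorem 2.3.* For the logistic law, $\psi=2U$, $f=\frac14-U^2$, $\gamma=\frac16$ and $\gamma_1=0$. Also $\operatorname{var}f(e_1)=\frac1{180}$ and $\ell=2N_1$. We take $\beta_0=0$ and $\Pi\beta=0$ without loss of generality, and compute all expectations under $\beta_1=0$. Put $z=z_\alpha/\sqrt{12}$, $U_i=U(e_i)$ and

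$$M_0=\frac1{\sqrt n}\sum_i(f(e_i)-\gamma),\qquad M_j=\frac1{\sqrt n}\sum_ic_ix_{ij}(f(e_i)-\gamma),\quad 1\le j\le p.$$

*The Neyman–Pearson test.* Let $\Lambda(e)$ be the likelihood ratio. Its logarithm is a sum of independent terms of size $O(n^{-1/2})$ and has bounded mean, so $E\Lambda^2=O(1)$. We have

$$\log\Lambda(e-uc/\sqrt n)=2\int_0^\tau n^{-1/2}\sum_ic_iU\big(e_i-(u+s)c_i/\sqrt n\big)\,ds,$$

which is strictly decreasing in $u$. Since $Ef'(e_1)=0$, Taylor's formula shows that for $|u|\le\log^2n$ this equals

$$2\tau\big\{N_1-(u+\tau/2)(\gamma+n^{-1/2}M_1)\big\}+O_\prec(n^{-1}).$$

The most powerful test rejects when $\Lambda>k$. Write $\log k=2\tau(q^*-\gamma\tau/2)$. By the Berry–Esseen theorem, $\nu_n=\sqrt n(q^*-z)\prec1$.

The test rejects exactly when the equivariant function $V^*=\sup\{u:\Lambda(e-uc/\sqrt n)>k\}$ is positive. The expansion gives

$$V^*=\frac{N_1-q^*-\tau M_1/(2\sqrt n)}{\gamma+n^{-1/2}M_1}+O_\prec(n^{-1}),\qquad \log\frac\Lambda k=2\tau(\gamma+n^{-1/2}M_1)V^*+O_\prec(n^{-1}).\tag{5.4}$$

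*The rank test.* Let $\kappa(u)=\operatorname{sg}(u)-u$ and $D=n^{-1}\sum_{i,j}c_i\kappa(U_i-U_j)$, so that $S_1(e)=N_1+n^{-1/2}D$. Proposition 3.1(iii) and $\hat t_j=N_j/\gamma+O_\prec(n^{-1/2})$ give

$$T(e)=N_1+n^{-1/2}\Big(D-6\sum_{j\ge2}M_jN_j\Big)+O_\prec(n^{-3/4}).$$

Moreover $\Gamma_{11}=\gamma+n^{-1/2}(M_0+M_1)$, and $\hat q-z\prec n^{-1}$ by (5.3). So by (5.1) and (5.4), the invariant difference $\xi=V(\hat q)-V^*$ satisfies

$$\gamma\sqrt n\,\xi=Q+\nu_n+O_\prec(n^{-1/4}),$$

where

$$Q=(D-6M_0N_1)+\Big(6zM_0+\frac\tau2M_1\Big)-6\sum_{j\ge2}M_jN_j.$$

*The law of $Q$.* The first bracket equals $n^{-1}\sum_{i,j}c_i\kappa^\circ(U_i,U_j)$, with

$$\kappa^\circ(u,u')=\kappa(u-u')-6u\big(\tfrac1{12}-u'^2\big).$$

Its diagonal terms are $\prec n^{-1/2}$. On $[-\frac12,\frac12]^2$ the kernel $\kappa^\circ$ is canonical. Direct integration gives

$$\int\kappa^\circ(u,u')\,u\,du=0,\qquad \iint(\kappa^\circ)^2=\tfrac1{12}-\tfrac1{60}=\tfrac1{15}.$$

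For $j\ge2$ the sums $\sum_ic_i$, $\sum_ix_{ij}$ and $\sum_ic_ix_{ij}$ vanish, and $f(e_1)$ is uncorrelated with $U_1$. Hence $EQ\to0$, the three parts of $Q$ are asymptotically uncorrelated, and

$$EQ^2=\frac1{15}+\frac1{180n}\sum_i\Big(6z+\frac\tau2c_i^2\Big)^2+\frac1{60n}\sum_ic_i^2|\Pi x_i|^2+o(1)=\frac{d_n}{12}+o(1).$$

Approximate $\kappa^\circ$ in $L^2$ by a finite sum of products $a(u)a'(u')$ of bounded functions, with $a$ orthogonal to $1$ and $u$, and $a'$ orthogonal to $1$. This approximates $Q$ in $L^2$, uniformly for large $n$, by a polynomial in finitely many normalized sums, all uncorrelated with $N_1$. By the central limit theorem along subsequences, $Q$ and $N_1$ are asymptotically independent. Both have bounded moments of all orders, so for $r=0,1,2$,

$$E\big[Q^r\ell\,\mathbb I\{N_1>q^*\}\big]=\frac{\phi(z_\alpha)}{\sqrt3}\,EQ^r+o(1).\tag{5.5}$$

*The loss of power.* By (2.4), the levels of the two tests differ by $O_\prec(n^{-9/8})$. Lemma 5.1 with $r=0$, together with (5.5), then forces $\nu_n\to0$. The agreement of the levels also gives

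$$\mathcal P_n^*-\mathcal P_n=E\big[(\Lambda-k)(\mathbb I\{V^*>0\}-\mathbb I\{V^*+\xi>0\})\big]+o(n^{-1}).$$

The integrand vanishes unless $|V^*|\le|\xi|$. This event has probability $\prec n^{-1/2}$, and on it $\Lambda-k=2\tau\gamma kV^*+O_\prec(n^{-1})$ by (5.4). Exceptional events are controlled by $E\Lambda^2=O(1)$. Lemma 5.1 with $r=1$ and (5.5) now give

$$\mathcal P_n^*-\mathcal P_n=\tau\gamma k\,E\big[\xi^2\ell\,\mathbb I\{N_1>q^*\}\big]+o(n^{-1})=\frac{6\eta\,k\,\phi(z_\alpha)}n\,EQ^2+o(n^{-1}).$$

Finally, $k\to\exp(\eta z_\alpha-\eta^2/2)$, so $k\phi(z_\alpha)\to\phi(z_\alpha-\eta)$. ∎

### 5.3 Projection and computation

*Direct projection.* The usual exact construction takes the worst case of the statistic itself. Let $q$ be the $(1-\alpha')$-quantile of the null distribution of $S_1$, and put

$$\theta_{\rm pr}=\inf\{b_1:\ b\in\mathcal C,\ S_1(Y-Xb)\le q\}.$$

Define $M_j$ as in Section 5.2, now for any $F$ satisfying (F). By Proposition 3.1(iii), $S(e[t])=-\Gamma(t-\hat t)+O_\prec(n^{-3/4})$ on $B$. For $j\ge2$ we have $(\Gamma^{-1})_{1j}=-M_j/(\gamma^2\sqrt n)+O_\prec(n^{-1})$. Minimizing $t_1$ over the constraints gives

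$$\sqrt n(\theta_{\rm pr}-\beta_1)=V(q)-\frac{\lambda_n}{\gamma^2\sqrt n}\sum_{j\ge2}|M_j|+O_\prec(n^{-3/4}).$$

If $n^{-1}\sum_ic_i^2|\Pi x_i|^2$ stays away from zero, the loss has exact order $\sqrt{\log n/n}$ in probability. The corresponding loss from maximizing the quantile in (2.1) is $O_\prec(n^{-9/8})$.

*Computation.* It is not necessary to use all $n!$ permutations. Draw $n^3$ independent uniform permutations $\pi_r$. Replace $q_{\alpha'}(v)$ by the $\lceil(1-\alpha')(n^3+1)\rceil$-th smallest of the values $T(v_{\pi_r})$, or by $+\infty$ if there is no such value. Theorem 2.2(i) remains true, because $T(e)$ and the $T(e_{\pi_r})$ are exchangeable.

For each $\pi$, the value $T((Y-Xb)_\pi)$ is determined by the signs of polynomially many affine functions of $b$. Indeed, $\hat\beta$ is one of at most $n^{2p}$ vertices, each affine in $b$. Signs of residual differences and of coordinate differences identify that vertex and the value of $T$.

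So the maximum in (2.1) runs over polynomially many cells, and for fixed $p$ it can be found in polynomial time. By the same count and the Vapnik–Chervonenkis inequality, the Monte Carlo distribution functions are within $O_\prec(n^{-3/2})$ of the exact ones, uniformly in $b$. Thus (5.3), Theorem 2.2(ii) and Theorem 2.3 remain true.

The degree of the polynomial grows with $p$, and we do not claim that this algorithm is practical. The plug-in version needs only one permutation distribution. It has the accuracy stated in Theorem 2.2(iii), without the finite-sample guarantee.
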